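\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ind}{\mathbbm{1}}
\allowdisplaybreaks

\begin{document}
\title{Private Counterfactual Retrieval With Immutable Features: Optimal Communication in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In immutable private counterfactual retrieval (I-PCR), a user with a feature vector in $\{0,\ldots,R\}^d$ seeks the index of the closest of $M$ accepted samples, among those that agree with the vector on a private set of features. The samples are replicated on $N$ non-colluding servers, none of which may learn anything about the request. The existing three-server I-PCR schemes communicate $\Theta((d+M)\log(dR))$ bits and disclose distances to the user. For every fixed $N\geq3$, we give a zero-error, perfectly private, multi-phase scheme that discloses only the index to an honest user and communicates $O(d\log(R+1)+M\log(dR))$ bits. We prove a converse showing that this is order-optimal for large $d$ whenever the first term dominates. For fixed $M\geq2$ and $d,R\to\infty$, we determine the leading constant: the optimal cost is $(1+o(1))\frac{N}{N-1}d\log R$. We also give a single-phase scheme with the same privacy and $O(d\log(R+1))$ upload, whose download is quadratic in $M$ up to logarithmic factors. The main tool is a perfectly private way to share bits over the integers with a constant worst-case cost per bit.
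\end{abstract}

\section{Introduction}
A counterfactual explanation tells a rejected applicant how their features would have to change for a classifier to accept them \cite{wachter}. One way to produce it is to point to the nearest previously accepted sample. Such an explanation is useful only if it respects the features that the applicant cannot change. However, asking for it in the clear exposes both the applicant's features and these constraints.

Private counterfactual retrieval (PCR) \cite{pcr} protects the applicant with techniques from private information retrieval (PIR) \cite{chor}. Meel et al.\ \cite{ipcr} add a private immutable set and give two I-PCR schemes for three servers; see also the extended version \cite{whatif}. Their two-phase scheme costs $9(d+M)$ symbols from a field of size above $R^2d$. Their single-phase scheme allows at most $F$ immutable features and costs $6d+3M$ symbols from a field of size above $FR^4d$. In both, each feature is uploaded in a field large enough to contain a whole distance, and the user learns the distance to every feasible sample. No converse is given in \cite{ipcr}.

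General results on secure computation also apply to I-PCR. Private simultaneous messages \cite{fkn,ik} and gate-by-gate evaluation \cite{gmw} can hide the distances, but applying them to the existing queries leaves the upload unchanged. Ball, Podolskii and Prior \cite{bpp} recently obtained two-server symmetric PIR (SPIR) with $2^{O(\log^2 n)}$ bits for $n$-bit addresses. Treating the user's input as an address gives an I-PCR scheme with cost $2^{O(\log^2(d\log(R+1)))}\log M$. This bound is preferable for very large $M$, but it is superpolynomial in $d$.

In this paper, we determine the cost of I-PCR in high dimension, for a fixed number $N\geq3$ of servers. Our schemes have zero error and perfect user privacy, and they reveal only the counterfactual index. The multi-phase scheme (Theorem~\ref{thm_multi}) costs $O(d\log(R+1)+M\log(dR))$ bits for all parameters. For bounded $R$ and $M=O(d/\log d)$, this lowers the cost of \cite{ipcr} from $\Theta(d\log d)$ to $\Theta(d)$, which our converse (Theorem~\ref{thm_converse}) shows to be optimal. For fixed $M$ and $d,R\to\infty$, the two bounds agree to first order. With three servers the optimum is $(\frac32+o(1))d\log R$, whereas the schemes of \cite{ipcr} use more than $18d\log R$ bits. A single phase suffices for an order-optimal upload (Theorem~\ref{thm_single}). We make no optimality claim for the total cost when $M$ is much larger than $d$. As in \cite{ipcr}, all parties follow the protocol.

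The saving comes from sharing the features over the integers. Our starting point is an example of Puccetti et al.\ \cite[Example~2.6]{puccetti}, related to an observation of Simons \cite{simons}, in which three random variables with fixed marginals sum to either $0$ or $1$. These variables are unbounded, and truncating them destroys perfect privacy. We restore it by hiding each affected share among two decoys. The steps that then select the nearest sample are adaptations of standard methods, credited where they are used.

\section{System Model}
We follow the model of \cite{ipcr}. Each of $N$ non-colluding, non-communicating servers stores $\D=(y_1,\ldots,y_M)$, where $y_i\in[0:R]^d$, $R\geq1$ and $M,d\geq2$. The user has $x\in[0:R]^d$ and an immutable set $\I\subseteq[d]$ with $|\I|\leq F$. The bound $F\in[0:d]$ is public, and $F=d$ imposes no restriction. Let
\begin{align}
\delta_i=\|y_i-x\|^2,\qquad \Theta=\{i\in[M]:y_{i,\I}=x_{\I}\}.
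\end{align}
The counterfactual index $\theta^*$ is the smallest $i$ that minimizes $\delta_i$ over $\Theta$. We set $\theta^*=0$ if $\Theta=\emptyset$.

The servers share randomness $Z'$, which is hidden from the user and independent of all inputs. The user has coins $Z$, independent of $Z'$, whose law depends only on $(x,\I)$. Both are discrete. In each phase, the user sends a query to every server. The server answers with a function of $\D$, $Z'$ and its own queries so far. The number of phases and all message lengths are fixed in advance. We require the following.
\begin{itemize}
\item \emph{Decodability:} The user always recovers $\theta^*$ from $x$, $\I$, $Z$ and the answers.
\item \emph{User privacy:} For every $n$ and $\D$, the joint law of $Z'$ and the queries to server $n$ is the same for all $(x,\I)$.
\item \emph{Database privacy:} For every $(x,\I)$, the joint law of $Z$ and the answers depends on $\D$ only through $\theta^*$.
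\end{itemize}
The first two are the requirements of \cite{ipcr}, stated for all inputs. The third is an additional requirement, which the schemes there do not meet. The upload $U$ is the total number of query bits, and the cost $C$ is the total number of query and answer bits. As in \cite{ipcr}, a subsequent retrieval of $y_{\theta^*}$ is not counted.

Logarithms are to base $2$, and implied constants depend only on $N$. We write $\circ$ for the entrywise product and $h\in\{0,1\}^d$ for the indicator vector of $\I$. Throughout,
\begin{align}
b&=\log(R+1), & \beta&=\frac{N}{N-1},\\
\ell&=\lceil\log(4d^2R^2)\rceil, & P&=2^\ell .
\end{align}

\section{Achievable Schemes}
We first describe the queries, which give the servers shares of the distances and of a test for membership in $\Theta$. We then give two ways to extract $\theta^*$ from these shares.

\subsection{Sharing Over the Integers}
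The user will choose a secret \emph{selector} $J\in\{0,1\}^4$. We say that the servers \emph{hold} an integer $v$ if each server $n$ can compute, from its query and $\D$, candidates $v_n(j)\in\mathbb{Z}$ for all $j\in\{0,1\}^4$ such that
\begin{align}
\sum_{n=1}^N v_n(J)=v .
\end{align}
Holding $v$ modulo an integer is defined in the same way. Held values are closed under affine combinations whose integer coefficients depend on $\D$. Any scalar can be held modulo $2^k$ at a cost of $2k$ bits, by sending servers 1 and 2 uniform residues with the required sum. We call this \emph{direct sharing}. The next lemma has a cost that does not depend on a modulus.

\begin{lemma}\label{lem_bits}
Let $N\geq3$ and $c\in\{0,1\}^m$. With $29m+8$ bits, the user can make the servers hold all entries of $c$, and give servers 1 and 2 two strings whose XOR is $J$. The law of each server's message does not depend on $c$.
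\end{lemma}

\begin{IEEEproof}
\emph{Unbounded shares.} Call $\gamma$ geometric if $\Pr[\gamma=g]=2^{-g-1}$ for $g\geq0$; its mean is $1$. We use the coupling of \cite{puccetti}. Independently for each $k\in[m]$, draw a geometric $\gamma$ and a fair coin, and let $(G_{1,k},G_{2,k},G_{3,k})$ be
\begin{align}\label{eq_coupling}
\begin{cases}
(\gamma,\gamma,\gamma), & c_k=0,\\
(\gamma+1,0,\gamma), & c_k=1,\ \text{heads},\\
(0,\gamma+1,\gamma), & c_k=1,\ \text{tails}.
\end{cases}
\end{align}
In every case,
\begin{align}\label{eq_sum}
2^{G_{1,k}}+2^{G_{2,k}}-2^{G_{3,k}+1}=c_k .
\end{align}
An equal mixture of $0$ and $\gamma+1$ is geometric. Hence, for every $c$, each vector $G_n$ has the law $\mu$ of $m$ independent geometric variables.

\emph{Truncation.} Write $|g|$ for the sum of the entries of $g$, and let $\E=\{|G_3|\leq4m\}$. By Markov's inequality, $\Pr[\E]\geq3/4$. The user draws $(G_1,G_2,G_3)$ conditioned on $\E$ and sends $G_3$ to server 3. Its law does not depend on $c$.

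Fix $n\in\{1,2\}$. The conditional law of $G_n$ is
\begin{align}
\nu(g)=\frac{\mu(g)\pi(g)}{\Pr[\E]},\qquad \pi(g)=\Pr[\E\,|\,G_n=g],
\end{align}
and it may depend on $c$. Since $G_{n,k}\leq G_{3,k}+1$, it is supported on the union of
\begin{align}
S_0=\{g:|g|\leq2m\},\quad S_1=\{g:2m<|g|\leq5m\}.
\end{align}
Markov's inequality gives $\mu(S_1)\leq1/2$. In \eqref{eq_coupling}, given $G_n=g$, we have $G_{3,k}\leq g_k$ unless $c_k=1$ and $g_k=0$, in which case $G_{3,k}$ is geometric. Thus $|G_3|$ is at most $|g|$ plus a nonnegative variable of mean at most $m$. By Markov's inequality again,
\begin{align}\label{eq_pi}
\tfrac12\leq\pi(g)\leq1,\qquad g\in S_0 .
\end{align}

\emph{Decoys.} Let $\mu_0$ and $\mu_1$ be $\mu$ conditioned on $S_0$ and $S_1$. On $S_0$, let $f=\pi/\mathbb{E}_{\mu_0}[\pi]$. Then $\mathbb{E}_{\mu_0}[f]=1$ and $\mu_0(g)f(g)=\nu(g)/\nu(S_0)$. By \eqref{eq_pi}, any two values of $f$ differ by at most $1$.

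Consider the following experiment. Draw $V_1,V_2\sim\mu_0$ and $V_3\sim\mu_1$ independently. Set $J_n=3$ with probability
\begin{align}
\frac{\nu(V_3)}{\mu_1(V_3)}=\frac{\pi(V_3)\mu(S_1)}{\Pr[\E]}\leq\frac23 .
\end{align}
Otherwise, set $J_n=1$ with probability $(1+f(V_1)-f(V_2))/2$, and $J_n=2$ with the remaining probability.

For $g\in S_1$, we get $\Pr[V_{J_n}=g]=\nu(g)$. The event $J_n\neq3$ therefore has probability $\nu(S_0)$, and it is independent of $(V_1,V_2)$. For $g\in S_0$, the symmetry between $V_1$ and $V_2$ gives
\begin{align}
\Pr[V_{J_n}=g]&=\nu(S_0)\,\mu_0(g)\,\mathbb{E}[1+f(g)-f(V_2)]\notag\\
&=\nu(S_0)\,\mu_0(g)f(g)=\nu(g).
\end{align}
Thus $V_{J_n}$ has law $\nu$.

Having drawn $G_n$, the user samples this experiment conditioned on $V_{J_n}=G_n$, and sends $(V_1,V_2,V_3)$ to server $n$. Since $G_n$ also has law $\nu$, this triple has law $\mu_0\times\mu_0\times\mu_1$, whatever $c$ is. Finally, the user encodes $(J_1,J_2)$ as $J$, sends a fresh uniform four-bit pad to server 1, and sends its XOR with $J$ to server 2. By \eqref{eq_sum}, the servers hold $c$, with servers $n>3$ contributing zero.

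In unary, a vector $g$ takes $|g|+m$ bits. After padding, servers 1 and 2 each receive $3m+3m+6m+4$ bits, and server 3 receives $5m$ bits.
\end{IEEEproof}

For larger alphabets, we use ramp secret sharing \cite{ramp} and apply Lemma~\ref{lem_bits} only to the carries.

\begin{lemma}\label{lem_ramp}
Let $a\in[0:B-1]^m$. The user can send at most $\beta m\log B+N(\log B+1)$ bits, with each server receiving a uniformly distributed vector, and compute a carry vector $c\in\{0,1\}^m$ such that the servers hold $a$ once they hold $c$.
\end{lemma}

\begin{IEEEproof}
Pad $a$ with zeros and split it into blocks $a^{(1)},\ldots,a^{(N-1)}$ of length $m'=\lceil m/(N-1)\rceil$. Send a uniform $z\in[0:B-1]^{m'}$ to server $N$, and $u^{(n)}=(a^{(n)}+z)\bmod B$ to server $n<N$. Each vector is uniform and takes $\lceil m'\log B\rceil$ bits. Over the integers,
\begin{align}
a^{(n)}=u^{(n)}-z+Bc^{(n)},
\end{align}
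where $c^{(n)}$ is binary and vanishes on the padding.
\end{IEEEproof}

\subsection{Queries}\label{sec_queries}
The user shares several vectors by Lemma~\ref{lem_ramp}, with independent masks. All carry vectors, together with $h$ when it is needed over the integers, are concatenated and shared by \emph{one} application of Lemma~\ref{lem_bits}. There is thus a single selector.

The user shares $x$ in this way, and shares $\|x\|^2$ directly modulo $P$. The servers then hold
\begin{align}
\delta_i=\|y_i\|^2-2y_i^Tx+\|x\|^2\in[0:dR^2]
\end{align}
modulo $P$. Membership in $\Theta$ is decided by one of three tests, chosen according to the public parameters.

\paragraph{Test 1 (any immutable set)} The user also shares $h$ and $h\circ x$, and shares $\|h\circ x\|^2$ directly. The servers hold, modulo $P$,
\begin{align}
e_i&=(y_i\circ y_i)^Th-2y_i^T(h\circ x)+\|h\circ x\|^2\notag\\
&=\|h\circ(y_i-x)\|^2 .
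\end{align}
As $0\leq e_i<P$, we have $i\in\Theta$ if and only if $e_i\equiv0\pmod P$. Lemma~\ref{lem_bits} is applied to $3d$ bits, so the upload is at most
\begin{align}\label{eq_u1}
2\beta db+87d+O(\ell).
\end{align}

\paragraph{Test 2 (few immutable features)} A Reed--Solomon syndrome avoids the second copy of $x$. Fix a prime $p$ with $\max(R,d)<p\leq2\max(R,d)$, and let $H_{jk}=k^{j-1}\bmod p$ for $j\in[F]$ and $k\in[d]$, viewed as an integer matrix. The user shares $h$, and shares the $F$ entries of $H(h\circ x)$ directly. The servers hold, modulo $P$, the entries of
\begin{align}
e_i=H(h\circ y_i)-H(h\circ x).
\end{align}
If $i\in\Theta$, then $e_i=0$. Conversely, suppose that $e_i\equiv0\pmod P$. Its entries are at most $dpR\leq2d^2R^2<P$ in absolute value, so $e_i=0$. Any $F$ columns of $H$ form an invertible Vandermonde matrix modulo $p$, and $h\circ(y_i-x)$ has at most $F$ nonzero entries. Hence this vector vanishes modulo $p$. As $p>R$, it is zero, and $i\in\Theta$. The upload is at most
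\begin{align}\label{eq_u2}
\beta db+58d+O((F+1)\ell).
\end{align}

\paragraph{Test 3 (large alphabet)} This test also avoids the second copy, and it allows any immutable set. It compares features through sums of squares of digits, as in Behrend's construction and its use in multiparty communication \cite{behrend,cfl}. Let
\begin{align}
w=\big\lceil\sqrt{b/M}\,\big\rceil,\quad t=\lceil b/w\rceil,\quad \ell'=2w+\lceil\log t\rceil .
\end{align}
Write $x_k=\sum_{r=0}^{t-1}2^{wr}x_{k,r}$ in base $2^w$, and expand $y_{i,k}$ likewise. In place of $x$, the user shares its $dt$ digits by Lemma~\ref{lem_ramp} with $B=2^w$. By linearity, the servers still hold $x$. For each $k$, the user directly shares $\sum_r x_{k,r}^2$ modulo $2^{\ell'}$ and $h_k$ modulo $2$. Expanding the square shows that the servers hold
\begin{align}
e_{i,k}=\sum_{r=0}^{t-1}(y_{i,k,r}-x_{k,r})^2<2^{\ell'}
\end{align}
modulo $2^{\ell'}$. Now $i\in\Theta$ if and only if $e_{i,k}\equiv0\pmod{2^{\ell'}}$ for all $k$ with $h_k=1$. Since $tw<b+w$, the upload is at most
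\begin{align}\label{eq_u3}
\beta db+O(dt+d\ell'+\ell).
\end{align}

\paragraph{Privacy of the queries} Fix a server. Its vectors from Lemma~\ref{lem_ramp} are independent and uniform for every $(x,\I)$. Given $(x,\I)$ and the masks, the input to Lemma~\ref{lem_bits} is fixed, so the server's message from that lemma has a fixed law. Its direct shares are uniform and independent of these messages. Hence the law of its entire query does not depend on $(x,\I)$. The query is also independent of $Z'$.

\subsection{Single-Phase I-PCR}
\begin{theorem}\label{thm_single}
For every fixed $N\geq3$, there are single-phase schemes satisfying decodability, user privacy and database privacy with either of the following costs.
\begin{enumerate}
\item[(a)] For every $F$, the upload is at most $2\beta db+87d+O(\ell)$ and the download is $O(M^2\log^2(dRM))$.
\item[(b)] The upload is at most $\beta db+58d+O((F+1)\ell)$ and the download is $O(M^2(F+1)^2\log^2(dRM))$.
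\end{enumerate}
\end{theorem}

We use an instance of private simultaneous messages for branching programs \cite{fkn,ik}, and include a proof by garbling.

\begin{lemma}\label{lem_auto}
Let $\Sigma$ be a state set of constant size, with a public initial state $s_0$. For each $j\in[L]$, a designated server knows a map $T_j:\Sigma\to\Sigma$. Let $s_j=T_j(s_{j-1})$, and suppose that all servers know $\phi:\Sigma\to\{0,1\}^\lambda$. With fresh common randomness, the servers can send $O(L(L+\lambda))$ bits that determine $\phi(s_L)$, and whose law depends on $(T_1,\ldots,T_L,\phi)$ only through $\phi(s_L)$.
\end{lemma}

\begin{IEEEproof}
After adding unused states, let $\Sigma=\{0,1\}^\sigma$. Define labels by $\Lambda_L(s)=\phi(s)$ and, for $j=L-1,\ldots,0$,
\begin{align}
\Lambda_j(s)=(s\oplus r_j,\,K_{j,s}).
\end{align}
Here all $r_j$ and $K_{j,s}$ are independent and uniform, and $K_{j,s}$ is as long as a label of layer $j+1$. Every label has at most $\lambda+\sigma L$ bits. Server 1 sends $\Lambda_0(s_0)$. The server for step $j$ sends a table whose row $s\oplus r_{j-1}$ is $\Lambda_j(T_j(s))\oplus K_{j-1,s}$. The label $\Lambda_{j-1}(s_{j-1})$ points to a row and decrypts it, yielding $\Lambda_j(s_j)$. The user thus reaches $\phi(s_L)$.

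We show by downward induction that $\Lambda_j(s_j)$ and tables $j+1,\ldots,L$ can be jointly sampled from $\phi(s_L)$ alone. This is trivial for $j=L$. Condition on the randomness of layers $j$ and above. Then $\Lambda_{j-1}(s_{j-1})$ is uniform, and the rows of table $j$ to which it does not point are uniform and independent. The remaining row is the XOR of its pad with $\Lambda_j(s_j)$. All of these can be sampled from $\Lambda_j(s_j)$, which proves the claim for $j-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_single}]
Use Test 1 for (a) and Test 2 for (b). The uploads are \eqref{eq_u1} and \eqref{eq_u2}, and user privacy was shown above. Membership of a sample in $\Theta$ means that $\kappa$ held values vanish modulo $P$, where $\kappa=1$ or $\kappa=F$, respectively.

Let $\omega_{ii}=\ind[i\notin\Theta]$. For $j\neq i$, let
\begin{align}
g_{ij}&=\delta_j-\delta_i-\ind[j<i],\\
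\omega_{ij}&=\ind[j\in\Theta\text{ and }g_{ij}<0].
\end{align}
Then $W_i=\sum_j\omega_{ij}$ lies in $[0:M]$ and is zero exactly when $i=\theta^*$. The servers hold $g_{ij}$ modulo $P$. Since $-P/2\leq g_{ij}<P/2$, it is negative exactly when the top bit of its residue is $1$.

Each $\omega_{ij}$ is computed as in Lemma~\ref{lem_auto} with $L\leq2+N(\kappa+1)\ell$. The first two steps read the two shares of $J$ and store $J$ in the state. Each relevant held value is then summed from its least significant bit upward. At a given position, server $n$ adds the corresponding bit of $v_n(J)\bmod P$ to an accumulator. It knows this transition, because it knows all its candidates and $J$ is part of the state. After server $N$, the parity of the accumulator is a bit of the sum, and half of the accumulator, rounded down, is carried. The accumulator stays below $2N$ and is reset after each value. Two flags record whether a test value had a nonzero bit, and the top bit of $g_{ij}$. The number of states is constant.

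Fix a prime $q\in(M,2M]$. Independently for each $i$, the servers take from $Z'$ a uniform $\rho_i\in\mathbb{F}_q\setminus\{0\}$ and uniform $\eta_{i1},\ldots,\eta_{iM}\in\mathbb{F}_q$ subject to $\sum_j\eta_{ij}=0$. By $M^2$ independent applications of Lemma~\ref{lem_auto}, they deliver
\begin{align}\label{eq_out}
\rho_i\omega_{ij}+\eta_{ij},\qquad i,j\in[M].
\end{align}
The user sums over $j$ to get $\rho_iW_i$, and outputs the $i$ for which this is zero, or $0$ if there is none.

For each $i$, the values \eqref{eq_out} are uniform subject to their sum. The sum is zero for $i=\theta^*$ and uniform on $\mathbb{F}_q\setminus\{0\}$ otherwise, independently across $i$. By Lemma~\ref{lem_auto}, for every fixed $(x,\I,Z)$, the law of the answers depends only on $\theta^*$. This is database privacy. The download is $O(M^2L(L+\log M))$.
\end{IEEEproof}

\begin{remark}\label{rem_var}
If variable-length queries are allowed, the user can send the vectors $G_n$ of \eqref{eq_coupling} in unary, with no truncation or decoys. Privacy remains perfect, and the expected cost is $6$ bits per shared bit. The constants $87$ and $58$ become $18$ and $12$.
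\end{remark}

\begin{remark}
Theorem~\ref{thm_single} holds for $N=2$ with $O(d\log d)$ in place of $87d$ and $58d$. Only Lemma~\ref{lem_bits} needs to change. Let $K=3m$, and send a uniform $z\in[0:K-1]^m$ to server 1, whose share is $-z$. The other share $c+z$ is uniform on a cube $Q_c$ with $S_0\subseteq Q_c\subseteq S_0\cup S_1$, where $S_0=[1:K-1]^m$ and $S_1=[0:K]^m\setminus S_0$. Note that $|S_1|/K^m\leq e^{1/3}-2/3<1$. Draw one uniform candidate from each of $S_0$ and $S_1$. If the second lies in $Q_c$, select it with probability $|S_1|/K^m$; in all other cases select the first. The selected vector is uniform on $Q_c$. The user conditions on it being $c+z$, sends both candidates to server 2, and shares the selector as before.
\end{remark}

\subsection{Multi-Phase I-PCR}
\begin{theorem}\label{thm_multi}
For every fixed $N\geq3$, there is a scheme satisfying decodability, user privacy and database privacy, with $O(\log d+\log M\log\ell)$ phases and
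\begin{align}
C\leq\beta db+O(d+M\ell)+\min\{\Gamma_1,\Gamma_2,\Gamma_3\},
\end{align}
where $\Gamma_1=\beta db$, $\Gamma_2=O(MF\ell)$ and
\begin{align}
\Gamma_3=O\big(d\sqrt{Mb}+dM\log(b+1)\big).
\end{align}
In particular, $C=O(d\log(R+1)+M\log(dR))$ for every $F$.
\end{theorem}

\begin{IEEEproof}
Use Test $k$ to obtain the bound with $\Gamma_k$. We first construct a public Boolean circuit of fan-in two that computes $\theta^*$. Its inputs are the two shares of $J$ and the servers' candidates for the distances and test values, reduced by their moduli. In Test 3, the shares of $h$ are also inputs.

The circuit recovers $J$, selects the correct candidates and adds them. Addition and comparison of $r$-bit numbers take $O(r)$ gates and depth $O(\log(r+1))$ \cite{ladner}. The circuit then evaluates the test and runs a knockout tournament on the keys $(\ind[i\notin\Theta],\delta_i)$, ordered lexicographically, with ties going to the lower index. Infeasible dummy samples pad $M$ to a power of two. A match at height $j$ passes on the smaller key and $j$ position bits, so the tournament has $\sum_jO(M2^{-j}(\ell+j))=O(M\ell)$ gates. The output is the winner's index if it is feasible, and $0$ otherwise.

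The depth is $O(\log d+\log M\log\ell)$. For the three tests, the number of inputs and gates is, respectively,
\begin{align}\label{eq_size}
O(M\ell),\quad O(M(F+1)\ell),\quad O(M\ell+Md\ell').
\end{align}
We evaluate the circuit gate by gate \cite{gmw}, with two-server SPIR \cite{gikm} in the role of oblivious transfer. For each wire $u$, let $v_u$ be its value, and let $r_u$ be an independent uniform bit of $Z'$.

\emph{Phase 1.} The user sends the queries of Section~\ref{sec_queries}. For each input wire $u$, the server that knows $v_u$ returns $v_u\oplus r_u$. Server 1 also returns the masks of the output wires.

\emph{Phase $j+1$.} All gates at depth $j$ are processed. For a gate $g$ with input wires $u,u'$ and output wire $o$, every server knows the table $T\in\mathbb{F}_2^4$ given by
\begin{align}
T(\alpha,\alpha')=g(\alpha\oplus r_u,\alpha'\oplus r_{u'})\oplus r_o .
\end{align}
The user knows the unit vector $\xi\in\mathbb{F}_2^4$ of position $(v_u\oplus r_u,v_{u'}\oplus r_{u'})$. They send a fresh uniform $z\in\mathbb{F}_2^4$ to server 1 and $z\oplus\xi$ to server 2. Each server returns the inner product of its query with $T$, plus the same fresh bit of $Z'$. The two answers sum to $v_o\oplus r_o$. After the last phase, the user unmasks the outputs and obtains $\theta^*$.

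\emph{Privacy.} Each query after Phase 1 is uniform given $Z'$ and all other queries previously sent to that server. Hence user privacy holds. Now fix $(x,\I,Z)$ and $\D$. The masked wire values and server 1's answers for the gates are independent uniform bits. Together with $\theta^*$, they determine server 2's answers for the gates and the output masks. Hence database privacy holds.

\emph{Cost.} Each gate costs $10$ bits, and each input or output wire costs one bit. Add \eqref{eq_size} to \eqref{eq_u1}, \eqref{eq_u2} and \eqref{eq_u3}. For Test 3, use $t\leq\sqrt{Mb}+1$, $Mw\leq\sqrt{Mb}+M$ and $t\leq b+1$, which give $t+M\ell'=O(\sqrt{Mb}+M\log(b+1))$.
\end{IEEEproof}

\section{Converse}
\begin{theorem}\label{thm_converse}
Let $N\geq2$ and $d_0=d-1-2\lceil\log M\rceil\geq1$. Consider a scheme with any number of phases that satisfies decodability and user privacy.
\begin{enumerate}
\item[(a)] If it satisfies database privacy, then $U\geq\beta d_0b$ for every $F$.
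\item[(b)] If $F\geq d-1$, then $C\geq(1-N^{-M})\beta d_0b$, whatever its database leakage.
\end{enumerate}
Both bounds hold even if the samples are promised to be distinct and different from $x$.
\end{theorem}

\begin{IEEEproof}
A transcript occurs exactly when its queries are consistent with $(x,\I,Z)$ and its answers are consistent with $(\D,Z')$. This gives a \emph{swapping property}: if two runs of positive probability have the same transcript, then the user of the first run and the servers of the second also produce it, with positive probability. The user's output is then the same as in the first run.

Let $\tau_i$ be the $\lceil\log M\rceil$-bit expansion of $i-1$, followed by its complement. These tags are distinct and have the same positive weight. We write feature vectors in three blocks, of lengths $d_0$, $1$ and $2\lceil\log M\rceil$.

(a) Take $\I=\emptyset$ and $x_a=(a,0,0)$ for $a\in[0:R]^{d_0}$. Let $\D_0$ consist of $y_1=(0,0,\tau_1)$ and $y_i=(0,1,\tau_i)$ for $i\geq2$. On $\D_0$, we have $\theta^*=1$ for every $a$.

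We claim that the transcript on $\D_0$ determines $a$. Suppose that one transcript is possible for both $x_a$ and $x_{a'}$, where $a\neq a'$. Let $\D_1$ consist of $y_1=(a,0,\tau_1)$ and $y_i=(a',0,\tau_i)$ for $i\geq2$. For $x_a$, the index on $\D_1$ is again $1$. By database privacy, the transcript is therefore possible for $(x_a,\D_1)$. By swapping, it is possible for $(x_{a'},\D_1)$ with output $1$. This output is wrong, since $y_2$ is strictly closer to $x_{a'}$. The claim follows.

We finish with the usual bound for ramp sharing. Fix $\D_0$, let $a$ be uniform, and let $Q_n$ be all queries to server $n$, of total length $U_n$. The transcript, and hence $a$, is a function of $(Q_{[N]},Z')$. By user privacy, for every $n$,
\begin{align}
d_0b=H(a|Q_n,Z')\leq H(Q_{[N]}|Q_n,Z')\leq U-U_n .
\end{align}
Summing over $n$ gives $Nd_0b\leq(N-1)U$.

(b) We adapt the recursion in the PIR converse of \cite{sunjafar}. Let $a_1,\ldots,a_M$ be independent and uniform on $[0:R]^{d_0}$, and let $y_i=(a_i,1,\tau_i)$. Let $\I$ contain every coordinate except the middle one. In experiment $j$, the user has $x=(a_j,0,\tau_j)$, so that $\theta^*=j$. Let $\Pi_n^{j}$ be the transcript with server $n$.

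For fixed $j$, the full transcript $\Pi_{[N]}^{j}$ determines $a_j$. Otherwise, swapping two runs with different values of $a_j$ would make a user output $j$ although sample $j$ is infeasible. By user privacy, the law of $(\Pi_n^{j},a_{[M]})$ does not depend on $j$. We may therefore define $S_k=\sum_nH(\Pi_n^{j}|a_{[k]})$ using any $j$. For $j\in[M]$,
\begin{align}
S_{j-1}&\geq H(\Pi_{[N]}^{j}|a_{[j-1]})\\
&=d_0b+H(\Pi_{[N]}^{j}|a_{[j]})\geq d_0b+\frac{S_j}{N}.
\end{align}
Hence $C\geq S_0\geq d_0b\sum_{j=0}^{M-1}N^{-j}=(1-N^{-M})\beta d_0b$.
\end{IEEEproof}

Let $C^*$ be the least cost of a scheme, with any number of phases, that satisfies all three requirements.

\begin{corollary}\label{cor_opt}
Fix $N\geq3$ and let $d\to\infty$, where $M$, $R$ and $F$ may vary with $d$.
\begin{enumerate}
\item[(a)] If $M\ell=O(db)$, then $C^*=\Theta(db)$.
\item[(b)] If $R\to\infty$ and $M\ell=o(db)$, then $1-o(1)\leq C^*/(\beta db)\leq2+o(1)$.
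\item[(c)] If, in addition to the hypotheses of (b), either $MF\ell=o(db)$ or $M\log b=o(b)$, then
\begin{align}\label{eq_opt}
C^*=(1+o(1))\frac{N}{N-1}\,d\log(R+1).
\end{align}
\end{enumerate}
In particular, \eqref{eq_opt} holds for fixed $M$ and arbitrary $F$ as $d,R\to\infty$.
\end{corollary}

\begin{IEEEproof}
As $\ell\geq b$, each case has $M=O(d)$, so $d_0=(1-o(1))d$. Theorem~\ref{thm_converse}(a) gives the lower bounds. Theorem~\ref{thm_multi} gives the upper bounds, with $\Gamma_1$ for (a) and (b), and with $\Gamma_2$ or $\Gamma_3$ for (c). For fixed $M$, note that $\ell=O(b+\log d)=o(db)$.
\end{IEEEproof}

By Theorem~\ref{thm_single}, one phase attains the order in (a) if $M^2\log^2(dRM)=O(db)$. It attains \eqref{eq_opt} if $R\to\infty$ and $M^2(F+1)^2\log^2(dRM)=o(db)$.

\section{Comparison With the Earlier Schemes}
\subsection{Communication Cost}
Define the rate as $db/C$, the number of feature bits per communicated bit. For fixed $M$ and $N\geq3$, Corollary~\ref{cor_opt} shows that the best rate tends to $1-1/N$ as $d,R\to\infty$. This is also the value of the SPIR capacity \cite{spir}, although there the rate measures the download.

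For $N=3$, the limit is $2/3$. The two-phase scheme of \cite{ipcr} costs more than $9d\log(R^2d)$ bits, and its single-phase scheme costs more than $6d\log(R^4d)$ bits when $F\geq1$. Their limiting rates are at most $1/18$ and $1/24$, so Theorem~\ref{thm_multi} gains factors of at least $12$ and $16$. For unrestricted immutable sets, Theorem~\ref{thm_converse}(b) shows that giving up database privacy could save at most a fraction $N^{-M}$ of the leading term.

For arbitrary $M$, the cost in Theorem~\ref{thm_multi} is never of larger order than the costs in \cite{ipcr}, but it uses more phases. Theorem~\ref{thm_single} keeps a single phase, at the price of a larger download.

\subsection{Database Leakage}
Fix any joint distribution of $(x,\I,\D)$, and let $V$ consist of the user's coins and the transcript. Given $(x,\I)$, the index $\theta^*$ is a function of $\D$, and in a decodable scheme it is also a function of $V$. Therefore,
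\begin{align}
I(\D;V|x,\I)=H(\theta^*|x,\I)+I(\D;V|x,\I,\theta^*).
\end{align}
Database privacy makes the last term zero. Our schemes thus leak exactly $H(\theta^*|x,\I)\leq\log(M+1)$ bits, which is the minimum over all decodable schemes.

\section{Numerical Results}
Table~\ref{tab_upload} evaluates the upload formulas for $N=3$ and $F=d=1024$. Each entry is the coefficient of $d$, or of $d_0$ for the converse. The rows are $12\log(dR^2)$ and $9\log(dR^2)$, both rounded, followed by $3b+87$, $3b+18$ and $3b/2$. Other upload terms and the downloads are not included.

\begin{table}[h]
\centering
\caption{Upload bits per feature.}\label{tab_upload}
\begin{tabular}{|l|c|c|c|}
\hline
 & $R=1$ & $R=255$ & $R=65535$\\
\hline
Single-phase \cite{ipcr} & 120 & 312 & 504\\
Two-phase \cite{ipcr} & 90 & 234 & 378\\
\hline
Theorem~\ref{thm_single}(a) & 90 & 111 & 135\\
Remark~\ref{rem_var} (expected) & 21 & 42 & 66\\
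\hline
Theorem~\ref{thm_converse}(a) (converse) & 1.5 & 12 & 24\\
\hline
\end{tabular}
\end{table}

The first two rows grow with $\log d$, whereas the others do not depend on $d$. We have not optimized the additive constants, and the exact cost per feature for a fixed alphabet remains open.

\end{document}
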